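\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\REz}{\mathbb{R}_{\geq 0}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\fru}{\mathfrak{u}}
\newcommand{\frb}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\tha}{\hat{t}}
\newcommand{\normo}[1]{\lVert #1 \rVert_1}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{A Short Soundness Proof for the Over-Approximation of Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
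\maketitle

\begin{abstract}
Agent networks are mass-conserving fluid models with analytic reaction rates and uncertain time-varying parameters. Tschaikowski bounds their reachable sets, for a fixed initial condition and a finite horizon, by turning the concentrations inside the transition rates into free inputs. This leaves a family of linear Kolmogorov equations. His main theorem states that a tube around the nominal trajectory contains all nonlinear trajectories whenever all inputs from the tube yield linear trajectories in the tube. The original proof combines optimal control theory with analyticity and a density argument. We prove the theorem in a few lines from the existence and uniqueness theorem for ordinary differential equations (ODEs) alone. The idea is to a) saturate the concentrations inside the rates and b) observe that the saturation is never active. The proof covers all locally Lipschitz transition rates and all tubes of measurable width in the nonnegative orthant.
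\end{abstract}

\begin{IEEEkeywords}
Reachability analysis, uncertain systems, Markov processes, saturation.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

A fluid model describes a large population of interacting agents by one ODE per agent state. Its rate parameters are seldom known exactly. Verifying such a model thus calls for a set that contains the trajectories of all admissible parameter functions at once.

Tschaikowski~\cite{T} obtains such sets by decoupling the fluid model into the Kolmogorov equations of a continuous time Markov chain (CTMC) with uncertain rates. Let $\calE$ be the largest deviation of the fluid model from its nominal trajectory. Given a guess $\eps$ for $\calE$, one lets the concentrations inside the rates deviate by at most $\eps$ and computes the largest resulting deviation $\Phi(\eps)$ of the CTMC. The method is sound because of the implication~\cite[Theorem~1]{T}
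\begin{align}\label{eq_main}
\Phi(\eps) \leq \eps \quad \Longrightarrow \quad \calE \leq \eps .
\end{align}

The difficulty is that the obvious argument for~(\ref{eq_main}) is circular: the decoupled CTMC is known to reproduce a nonlinear trajectory only if that trajectory already obeys the bound $\eps$. The proof in~\cite[Section~IV-B]{T} examines the first time at which a trajectory reaches the bound and shows that it then solves an optimal control problem. A contradiction follows from a sufficient version of Pontryagin's principle, the bang-bang form of optimal controls and the identity theorem for analytic functions. A density argument then passes from analytic and piecewise constant data to general data. All of this requires two structural conditions on the rates, called (A1) and (A2). Networks violating them are handled by repeating the argument for an operator $\Psi \geq \Phi$.

\emph{Contributions.} We prove~(\ref{eq_main}) for every agent network, in the setting of a fixed initial condition and a finite horizon, by writing down one auxiliary ODE system. The proof a) involves no optimal control, exit time or approximation; b) does not assume (A1) or (A2); and c) needs only that the transition rates are Lipschitz continuous on bounded sets and that $\eps$ is measurable and lies between zero and the nominal trajectory. The implication for $\Psi$ becomes a corollary. Optimal control remains useful for \emph{computing} $\Phi$ under (A1) and (A2). Independently of the main proof, we derive the results~\cite[Theorems~4--6]{T} serving this purpose from a single identity.

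\emph{Related work on circular arguments.} The statement~(\ref{eq_main}) and the decoupling are taken from~\cite{T}, and we are not aware of another published proof. Our device, which is to truncate an equation and show afterwards that the truncation is inactive, is borrowed from the classical method of lower and upper solutions~\cite{DH}. There, the truncation is shown to be inactive by means of differential inequalities. What we add is the observation that, for a truncation placed inside the transition rates, this step is exactly the hypothesis of~(\ref{eq_main}).

Chen and Sankaranarayanan~\cite{CS} also replace state variables by time-varying uncertainties in order to compute reachable sets. The same circularity arises for assume-guarantee contracts, where it has been resolved for invariance properties of Lipschitz systems~\cite{SGF,CD}. Those invariance results concern constant sets, and the recent proof in~\cite{CD} works with tangent cones at all boundary points. In~(\ref{eq_main}), the tube may jump in time and the hypothesis speaks of one initial condition only.

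\emph{Paper outline.} Section~\ref{sec_nut} explains the argument on an epidemic model. Section~\ref{sec_pre} fixes the setting. Section~\ref{sec_sound} proves the main theorem and then turns to the evaluation of $\Phi$ and to its upper bounds. Section~\ref{sec_disc} compares the proof with alternatives, and Section~\ref{sec_conc} concludes.

\emph{Notation.} Inequalities, absolute values, maxima and suprema of vectors are meant coordinatewise and, for functions, at every time. We write $e_B$ for the unit vector of coordinate $B$. For $a \leq b$, the saturation
\[
\sat_{[a;b]}(x) := \max\{a, \min\{x,b\}\}
\]
takes values in $[a;b]$, fixes every point of $[a;b]$ and is $1$-Lipschitz in $x$. Solutions of ODEs are absolutely continuous and satisfy the equation almost everywhere.

\section{The Proof in a Nutshell}\label{sec_nut}

We use the running example of~\cite{T}, the SIRS model
\begin{align}\label{eq_sirs}
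\dot{V}_S & = - V_I V_S + V_R \\
\dot{V}_I & = V_I V_S - \kappa V_I \nonumber \\
\dot{V}_R & = \kappa V_I - V_R \nonumber
\end{align}
with an uncertain recovery rate $\kappa(\cdot)$ and nominal trajectory $V^0$. Decoupling replaces the rate $V_I$ at which a susceptible agent gets infected by an input $w$:
\begin{align}\label{eq_sirs_dec}
\dot{\pi}_S & = - w \pi_S + \pi_R \\
\dot{\pi}_I & = w \pi_S - \kappa \pi_I \nonumber \\
\dot{\pi}_R & = \kappa \pi_I - \pi_R \nonumber
\end{align}

\emph{\textbf{Claim to prove.}} Both systems start at $V(0)$. Suppose that every input with $|w - V^0_I| \leq \eps_I$ leads to $|\pi - V^0| \leq \eps$. We want to infer $|V - V^0| \leq \eps$. The input $w = V_I$ would give $\pi = V$, but its admissibility is part of the claim.

\emph{\textbf{First Step: Saturation.}} We close the loop in~(\ref{eq_sirs_dec}) with the feedback
\[
w = \sat_{[V^0_I - \eps_I ; V^0_I + \eps_I]}(\pi_I) .
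\]
This input is admissible whatever $\pi$ does. The supposition therefore applies and gives $|\pi - V^0| \leq \eps$.

\emph{\textbf{Second Step: Uniqueness.}} The bound just obtained says that $\pi_I$ never leaves the saturation interval. Hence $w = \pi_I$, which turns~(\ref{eq_sirs_dec}) into~(\ref{eq_sirs}). As~(\ref{eq_sirs}) has only one solution, $V = \pi$ and the claim follows.

\section{Technical Preliminaries}\label{sec_pre}

This section recalls the model of~\cite{T} and checks that it is well defined. The only result we import is the textbook existence and uniqueness theorem for ODEs with measurable time dependence, see~\cite[Section~I.5]{Hale} or~\cite[Appendix~C.3]{Sontag}.

\begin{fact}\label{fact_ode}
Let $D \subseteq \RE^n$ and $x_0 \in D$. Let $g : [0;T] \times D \to \RE^n$ be measurable in $t$ and, uniformly in $t$, Lipschitz continuous in $x$ on bounded subsets of $D$. Then $\dot{x} = g(t,x)$, $x(0) = x_0$ has at most one solution $x : [0;T] \to D$. It has one if $D = \RE^n$ and $\normo{g(t,x)} \leq c \normo{x}$ for some constant $c$.
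\end{fact}

\begin{definition}\label{def_an}
An agent network (AN) consists of finite sets $\cals$ of states and $\calK$ of parameters, and of finitely many reactions. Reaction $j$ has a finite multiset $R_j$ of transitions $B \to C$ between states and a rate function $\Theta_j : \REz^{\cals} \times \REz^{\calK} \to \REz$ such that
\begin{enumerate}[i)]
\item $\Theta_j$ is analytic at every point of its domain;
\item $\Theta_j(V,\kappa) = 0$ if $V_B = 0$ for some $B \to C$ in $R_j$.
\end{enumerate}
\end{definition}

Throughout, we fix a horizon $T > 0$, an initial condition $V(0) \in \RE^\cals_{>0}$, a continuous nominal parameter function $\hk : [0;T] \to \RE_{>0}^\calK$ and a measurable bound $0 \leq \delta \leq \hk$. For a finite set $\calI$ and $\frb : [0;T] \to \REz^\calI$, let $\calU_\calI^\frb$ be the set of measurable $u : [0;T] \to \RE^\calI$ with $|u| \leq \frb$.

\begin{definition}\label{def_fluid}
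The trajectory $V^u$ of $u \in \calU^\delta_\calK$ starts at $V(0)$ and solves
\begin{align}\label{eq_fluid0}
\dot{V} = \sum_j \Theta_j(V,\hk + u) \sum_{B \to C \in R_j} (e_C - e_B) .
\end{align}
For $B \neq C$, let $n_j^{B,C}$ be the multiplicity of $B \to C$ in $R_j$. The transition rates $r_{B,C}$ and the matrix $Q$ are given by
\begin{align*}
r_{B,C}(V,\kappa) & := \sum_j n_j^{B,C} \, \Theta_j(V,\kappa) / V_B , \\
Q(V,\kappa) \pi & := \sum_{B \neq C} r_{B,C}(V,\kappa) \, \pi_B \, (e_C - e_B) .
\end{align*}
\end{definition}

The division by $V_B$ is harmless. Indeed, if $n_j^{B,C} > 0$, then ii) yields
\[
\Theta_j(V,\kappa)/V_B = \int_0^1 (\partial_{V_B} \Theta_j)(V - s V_B e_B, \kappa) \, ds ,
\]
and by i) the right-hand side is smooth up to $V_B = 0$. Thus:
\begin{itemize}
\item[\textbf{(L)}] The rates $r_{B,C}$ are nonnegative and Lipschitz continuous on bounded subsets of $\REz^\cals \times \REz^\calK$.
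\end{itemize}
Moreover,~(\ref{eq_fluid0}) takes the form
\begin{align}\label{eq_fluid}
\dot{V} = Q(V,\hk + u) \, V .
\end{align}
From here on, we use nothing about ANs except~(\ref{eq_fluid}) and \textbf{(L)}.

\begin{example}
The SIRS model~(\ref{eq_sirs}) has $r_{S,I} = V_I$, $r_{I,R} = \kappa$ and $r_{R,S} = 1$, while all other rates are zero.
\end{example}

\begin{remark}
In~\cite{T} it is further assumed that $\Theta_j$ is linear in $\kappa$, that $\hk$ is Lipschitz continuous and that $\delta$ is piecewise continuous with $0 < \delta < \hk$. None of this is needed here. We have also made explicit two conventions on which~\cite{T} relies: uncertainties may have either sign, and transitions are counted with multiplicity.
\end{remark}

The next statement is routine. Its only role in the main theorem is to ensure that the trajectories mentioned there exist.

\begin{proposition}\label{prop_wp}
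Let $m := \normo{V(0)}$.
\begin{enumerate}[a)]
\item For bounded measurable rates $\rho_{B,C}(t) \geq 0$, the Kolmogorov equations
\[
\dot{\pi} = \sum_{B \neq C} \rho_{B,C} \, \pi_B \, (e_C - e_B), \quad \pi(0) = V(0)
\]
have a unique solution on $[0;T]$. It stays in $(0;m]^\cals$.
\item For each $u \in \calU^\delta_\calK$, the trajectory $V^u$ exists on $[0;T]$, is unique and stays in $(0;m]^\cals$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Fact~\ref{fact_ode} gives the solution. For large $\lambda$, the function $e^{\lambda t} \pi(t)$ solves a linear system with nonnegative coefficients, so all its Picard iterates are at least $V(0)$. Hence $\pi > 0$. Since $\sum_B \dot{\pi}_B = 0$, the coordinates of $\pi$ sum to $m$.

b) Let $P$ be the saturation onto $[0;m]^\cals$. By \textbf{(L)} and Fact~\ref{fact_ode}, $\dot{z} = Q(Pz,\hk + u) z$ has a solution starting at $V(0)$. By a), it stays in $(0;m]^\cals$ and thus solves~(\ref{eq_fluid}). Uniqueness is Fact~\ref{fact_ode} with $D = \REz^\cals$.
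\end{proof}

\section{Soundness of the Over-Approximation}\label{sec_sound}

We now define the two deviations that the main theorem compares. The nominal trajectory $V^0$ is the one of $u \equiv 0$.

\begin{definition}\label{def_phi}
Let $\eps : [0;T] \to \RE^\cals$ be measurable with $0 \leq \eps \leq V^0$. For $\fru = (u,v) \in \calU^\delta_\calK \times \calU^\eps_\cals$, let $\pi^\fru$ be the unique solution of the decoupled Kolmogorov equations
\begin{align}\label{eq_dec}
\dot{\pi} = Q(V^0 + v, \hk + u) \, \pi , \quad \pi(0) = V(0) .
\end{align}
The maximal deviations of the AN and of the decoupled CTMC are, respectively,
\[
\calE := \sup_{u \in \calU^\delta_\calK} |V^u - V^0| , \quad
\Phi(\eps) := \sup_{\fru \in \calU^\delta_\calK \times \calU^\eps_\cals} |\pi^\fru - \pi^0| .
\]
\end{definition}

Note that $\pi^0 = V^0$, because $V^0$ solves~(\ref{eq_dec}) for $\fru \equiv 0$. The following result contains~\cite[Theorem~1]{T}, where $\eps$ is piecewise continuous and $\eps < V^0$.

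\begin{theorem}\label{thm_main}
Consider an AN or, more generally, a system~(\ref{eq_fluid}) satisfying \textbf{(L)}. Let $\eps$ be measurable with $0 \leq \eps \leq V^0$. If $\Phi(\eps) \leq \eps$, then $\calE \leq \Phi(\eps) \leq \eps$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

\begin{proof}
Fix $u \in \calU^\delta_\calK$. Let $P_t$ be the saturation onto the box $[V^0(t) - \eps(t); V^0(t) + \eps(t)]$ and consider
\begin{align}\label{eq_sat}
\dot{z}(t) = Q\big(P_t z(t), \hk(t) + u(t)\big) \, z(t) , \quad z(0) = V(0) .
\end{align}
All boxes lie in one bounded subset of $\REz^\cals$. By \textbf{(L)}, the matrix $Q(P_t x, \hk(t) + u(t))$ is therefore bounded, measurable in $t$ and uniformly Lipschitz continuous in $x \in \RE^\cals$. So Fact~\ref{fact_ode} gives a solution $z$ on $[0;T]$.

The function $v(t) := P_t z(t) - V^0(t)$ is measurable and satisfies $|v| \leq \eps$ by construction. Thus $v \in \calU^\eps_\cals$, and~(\ref{eq_sat}) says that $z = \pi^{(u,v)}$. Consequently,
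\begin{align}\label{eq_key}
|z - V^0| \leq \Phi(\eps) \leq \eps .
\end{align}
This means that $P_t z(t) = z(t)$ for all $t$. Hence $z$ solves~(\ref{eq_fluid}), and $z = V^u$ by uniqueness. Taking the supremum over $u$ in~(\ref{eq_key}) completes the proof.
\end{proof}

The rest of this section concerns how the hypothesis $\Phi(\eps) \leq \eps$ can be checked.

\subsection{Optimal Solutions for Affine Rates}\label{sec_opt}

Let $\calI$ be a finite index set and attach to each $i \in \calI$ one transition $B_i \to C_i$ with $B_i \neq C_i$. Given bounded measurable functions $k^{B \to C}$, $k_i$ and $\frb_i \geq 0$ on $[0;T]$, consider the rates
\begin{align}\label{eq_affine}
\rho^\fru_{B,C} = k^{B \to C} + \sum_{i \,:\, (B_i,C_i) = (B,C)} k_i \, \fru_i , \quad \fru \in \calU^\frb_\calI .
\end{align}
We assume that they are nonnegative for all $\fru \in \calU^\frb_\calI$ and write $\pi^\fru$ for the solution from Proposition~\ref{prop_wp}a). Conditions (A1) and (A2) of~\cite{T} give the decoupled CTMC this form, with $\calI = \calK \cup \cals$ and $\frb = (\delta,\eps)$.

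Evaluating $\Phi$ then amounts to maximizing $\sigma \cdot \pi^\fru(\tha)$ for $\sigma = \pm e_A$, where $A \in \cals$ and $0 \leq \tha \leq T$. We apply the standard verification argument of dynamic programming, cf.\ Miller~\cite{Miller}. For $\sigma \in \RE^\cals$, set $\psi_i := k_i \, (p_{C_i} - p_{B_i})$ and consider
\begin{align}\label{eq_costate}
\dot{p}_B = \sum_{C \neq B} k^{B \to C} (p_B - p_C) - \sum_{i \,:\, B_i = B} \frb_i |\psi_i|
\end{align}
subject to $p(\tha) = \sigma$. The right-hand side is globally Lipschitz continuous in $p$ and vanishes at $p = 0$. By Fact~\ref{fact_ode} in reversed time, there is a unique solution on $[0;\tha]$. Put $\fru_i^\ast := \frb_i$ where $\psi_i \geq 0$ and $\fru_i^\ast := -\frb_i$ elsewhere.

\begin{theorem}\label{thm_opt}
For nonnegative rates of the form~(\ref{eq_affine}), every $\fru \in \calU^\frb_\calI$ satisfies
\[
\Delta(\fru) := p(0) \cdot V(0) - \sigma \cdot \pi^\fru(\tha) \geq 0 .
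\]
If $\zeta \geq 0$ and $\fru_i(t) = \fru^\ast_i(t)$ whenever $|\psi_i(t)| > \zeta$, then
\[
\Delta(\fru) \leq 2 \zeta \normo{V(0)} \sum_{i \in \calI} \int_0^{\tha} \frb_i \, dt .
\]
In particular, $\fru^\ast$ maximizes $\sigma \cdot \pi^\fru(\tha)$, and the maximum is $p(0) \cdot V(0)$.
\end{theorem}

\begin{proof}
The Kolmogorov equations give
\[
p \cdot \dot{\pi}^\fru = \sum_{B \neq C} k^{B \to C} (p_C - p_B) \pi^\fru_B + \sum_{i \in \calI} \pi^\fru_{B_i} \fru_i \psi_i .
\]
Adding $\dot{p} \cdot \pi^\fru$ cancels the first sum by~(\ref{eq_costate}). Integrating over $[0;\tha]$, we obtain
\[
\Delta(\fru) = \sum_{i \in \calI} \int_0^{\tha} \pi^\fru_{B_i} \big( \frb_i |\psi_i| - \fru_i \psi_i \big) dt .
\]
By Proposition~\ref{prop_wp}a), $0 < \pi^\fru_{B_i} \leq \normo{V(0)}$. The bracket lies between $0$ and $2 \frb_i |\psi_i|$ and vanishes where $\fru_i = \fru_i^\ast$. Both bounds follow.
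\end{proof}

The differential inclusion of~\cite[Theorem~4]{T} coincides with~(\ref{eq_costate}), since all controls it allows satisfy $\fru_i \psi_i = \frb_i |\psi_i|$. The case $\zeta = 0$ thus gives the optimality statements of~\cite[Theorems~4 and~5]{T}. The case $\zeta > 0$ gives the robustness statement of~\cite[Theorem~6]{T}.

\subsection{Sub-Optimal Solutions for General Rates}

If the rates are not of the form~(\ref{eq_affine}), the construction of~\cite[Section~IV-C]{T} introduces fresh uncertainties for nonlinear terms and for repeated occurrences. The enlarged family of linear systems can reproduce every rate function of~(\ref{eq_dec}). Its soundness needs no separate argument.

\begin{corollary}
In the setting of Theorem~\ref{thm_main}, let $\Pi$ be a set of functions $[0;T] \to \RE^\cals$ that contains the solutions of~(\ref{eq_dec}) for all $\fru \in \calU^\delta_\calK \times \calU^\eps_\cals$. Set $\Psi(\eps) := \sup_{\pi \in \Pi} |\pi - V^0|$. If $\Psi(\eps) \leq \eps$, then $\calE \leq \Psi(\eps) \leq \eps$.
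\end{corollary}

\begin{proof}
We have $\Phi(\eps) \leq \Psi(\eps) \leq \eps$, so Theorem~\ref{thm_main} applies.
\end{proof}

\section{Discussion}\label{sec_disc}

Two other routes to Theorem~\ref{thm_main} suggest themselves. The first looks at the earliest time at which a trajectory reaches the boundary of the tube. This settles the case where $\eps$ is continuous and $\Phi(\eps) < \eps$. It yields no immediate contradiction when equality is allowed, as it must be for the fixed points of $\Phi$ sought in~\cite{T}. That is where the original proof turns to optimal control. Saturation does not distinguish the two cases, because $P_t$ fixes the boundary of the box as well as its interior.

The second route treats $v \mapsto \pi^{(u,v)} - V^0$ as a self-map of $\calU^\eps_\cals$ and seeks a fixed point, as is customary for mean-field equations~\cite{Sznitman}. One then has to estimate the dependence of $\pi^{(u,v)}$ on $v$ and establish contraction or compactness in a function space. The proof in Section~\ref{sec_proof} needs neither step. It invokes only Fact~\ref{fact_ode}, which says nothing about tubes and is required already to define $V^u$.

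The appeal to uniqueness cannot be dropped, as a square-root example shows (for the same phenomenon with contracts, see~\cite{SGF}). Take two states $S$ and $I$, the single non-Lipschitz rate $r_{S,I} = \sqrt{|V_I - 1|}$ and $V(0) = (1,1)$. The constant function $V^0 \equiv (1,1)$ solves~(\ref{eq_fluid}), and $\Phi(0) = 0$. Yet $V_I = 1 + \tanh^2(t/2)$, $V_S = 2 - V_I$ is a further solution, and it leaves the tube $\eps \equiv 0$.

\section{Conclusion}\label{sec_conc}

For agent networks with a fixed initial condition and a finite horizon, we have shown that the soundness theorem of~\cite{T} follows from existence for a saturated ODE system and uniqueness for the original one. The result does not depend on the structural conditions (A1) and (A2). These matter only for evaluating $\Phi$, where one application of the product rule certifies the optimal controls.

\end{document}
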